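# Optimal quantum models of spin chains beyond two causal states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum statistical complexity of a stochastic process is the least memory entropy of a quantum model that reproduces it. Suen *et al.* evaluated it for the nearest-neighbour Ising chain, by an argument limited to two causal states. We prove that the same construction, the quantum $\epsilon$-machine, is optimal at every positive temperature for a larger class of nearest-neighbour chains. This class includes ferromagnetic spin-1 chains with arbitrary on-site terms, and ferromagnetic Potts chains in a field favouring one state. At each fixed temperature, optimality for these chains and for the Ising chain survives every sufficiently weak pair interaction decaying as $r^{-\alpha}$ with $\alpha>2$. Competing models may use mixed states and infinite-dimensional memories. We thereby obtain the exact complexity of chains with uncountably many causal states, including the Dyson–Ising chain with $\alpha>2$ at high temperature. Optimality fails for certain antiferromagnetic three-state chains and ferromagnetic spin-3/2 chains.

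---

A device that continues a random sequence with the correct statistics must remember something about the symbols already produced. The least entropy of a classical predictive memory is the *statistical complexity* $C_\mu$ [1]. A quantum memory can manage with less [2], and the corresponding minimum is the *quantum statistical complexity* $C_q$. Upper bounds on $C_q$ come from the quantum $\epsilon$-machine, or q-machine, which stores square roots of conditional probabilities as amplitudes [2–4]. Matching lower bounds are scarce.

Suen, Thompson, Garner, Vedral and Gu [5] proved such a bound for the nearest-neighbour Ising chain. They used the fact that the entropy of a mixture of two pure states falls as their overlap grows. This fails for three states [6], and they identified that failure as the obstacle to going further. Later work showed that adding phases to the amplitudes can lower the memory cost [7], and that a process need not have a model whose spectrum majorizes all others [8]. The exact evaluations with a quantum advantage that we know of involve a qubit memory or an orthogonal sum of qubit memories [5, 9, 10]. For Ising chains of longer range, the q-machine entropy has been computed [11], but this gives only an upper bound on $C_q$.

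The same minimization appears in the entanglement of purification [12]. There it has been solved for classical two-bit distributions by bounding the largest eigenvalue [13], and for a range of Werner states by also controlling the remaining eigenvalues [14]. The closest result with many states is Fang's block entropy inequality [15, Theorem 4.1], which extends a minimization of Terhal and Vollbrecht [16]. Together with Lemma 1 below, it already settles the unperturbed ferromagnetic Potts chain in zero field. We do not claim that special case as new.

Here we replace majorization by a weaker spectral comparison. It holds at all temperatures for a family of chains that need no permutation symmetry. We then prove that the resulting optimality is stable under weak interactions of infinite range. Continuity alone cannot give this conclusion, because an arbitrarily weak perturbation can create uncountably many causal states, each with its own phases to optimize.

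**Framework.** Let $(X_k)_{k\in\mathbb Z}$ be a stationary process with law $P$ on an alphabet of $d$ letters. We list the past and the future outwards from the present:

$$x=(x_1,x_2,\dots)=(X_0,X_{-1},\dots),\qquad y=(y_1,y_2,\dots)=(X_1,X_2,\dots).$$

Their laws are $P_-$ and $P_+$. Entropies are in nats, and $H(\rho)=-\operatorname{Tr}\rho\ln\rho$. For an operator $W$, we write $\|W\|_2$ for its Hilbert–Schmidt norm and $s_1(W)\ge s_2(W)\ge\cdots$ for its singular values, padded with zeros. We put $t_+=\max(t,0)$.

**Simplest Classical Models.** Two pasts belong to the same *causal state* when they give the same conditional law of the future. The $\epsilon$-machine remembers the causal state, and $C_\mu$ is the Shannon entropy of that state [1]. If every causal state has probability zero, then $C_\mu=\infty$.

**Spin Chains.** A *pair interaction* $\varphi=(\varphi_0,\varphi_1,\dots)$ specifies a Hamiltonian at inverse temperature $\beta$ through

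$$-\beta\mathcal H=\sum_k\varphi_0(X_k)+\sum_k\sum_{r\ge1}\varphi_r(X_k,X_{k+r}).$$

Thus the temperature is absorbed into $\varphi$. The interaction is *nearest-neighbour* if $\varphi_r=0$ for $r\ge2$. For $\alpha>2$ we measure its size by

$$\|\varphi\|_\alpha=\|\varphi_0\|_\infty+\sup_{r\ge1}r^\alpha\|\varphi_r\|_\infty .$$

Whenever $\sum_r r\|\varphi_r\|_\infty<\infty$, there is exactly one Gibbs measure $P$ [17]. It is therefore stationary, and it is the thermodynamic limit for both free and periodic boundary conditions.

Let $\mu$ and $\nu$ be limits, along a common subsequence, of the free finite chains to the left and right of the present. The interaction across the cut,

$$U(x,y)=\sum_{i,j\ge1}\varphi_{i+j-1}(x_i,y_j),$$

converges uniformly. Hence, with a normalizing constant $Z$,

$$dP=M^2\,d\mu\,d\nu,\qquad M(x,y)=Z^{-1/2}e^{U(x,y)/2}.$$

We regard $M$ as an integral operator from $L^2(\nu)$ to $L^2(\mu)$, with singular value decomposition

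$$M(x,y)=\sum_i s_i\,u_i(x)v_i(y),\qquad \sum_i s_i^2=1. \tag{1}$$

The singular functions are taken real and continuous. For a nearest-neighbour chain, the $s_i$ are the singular values of the $d\times d$ *amplitude matrix*

$$A_{ab}=\sqrt{P(X_0=a,\;X_1=b)}.$$

**Definition 1 (Admissible chains).** A nearest-neighbour interaction is *admissible* if $A$ has rank at most two, or if $A=cI+R$, where $c\ge0$ and $R$ is symmetric positive semidefinite of rank at most two.

The following chains are admissible at every positive temperature, as we check in the appendix.

1. Every two-letter chain, including the Ising chain with any coupling and field.
2. Every three-letter chain for which the matrix $(e^{\varphi_1(a,b)/2})$ is symmetric positive semidefinite, with arbitrary $\varphi_0$. This includes the ferromagnetic spin-1 (Blume–Capel) chain, where $\varphi_1(a,b)=\beta Jab$ with $J\ge0$ and $a,b\in\{-1,0,1\}$.
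3. Every $d$-state Potts chain with $\varphi_1(a,b)=\beta J\,\mathbf 1_{a=b}$ and $\varphi_0(a)=\beta h\,\mathbf 1_{a=1}$, where $J,h\ge0$.
4. Independent spins on any finite alphabet.

**Quantum Statistical Complexity.** We allow a broad class of competing models.

**Definition 2 (Quantum models).** A quantum model assigns to each past $x$, measurably, a density operator $\sigma_x$ on a separable Hilbert space. It also has a quantum instrument whose repeated application to $\sigma_x$ produces outputs with law $P(\,\cdot\mid x)$, for almost every $x$. Its memory state is $\rho=\int\sigma_x\,dP_-$.

**Definition 3 (Complexity and optimality).** $C_q$ is the infimum of $H(\rho)$ over all quantum models. A model attaining it is *optimal*.

These definitions include the pure and mixed models of [5]. We do not assume that pasts in the same causal state share a memory state. The optimal model below is pure and updates its memory as required in [5], so the result also holds under that definition.

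The lower bound uses three lemmas, proved in the technical appendix. The first turns a model into a block matrix.

**Lemma 1 (Block representation).** *For every quantum model and every $m\ge1$, there is a block operator $W=(W_{ab})$, indexed by the last $m$ spins $a$ and the next $m$ spins $b$, such that $\|W_{ab}\|_2^2=P(a,b)$ and the $s_i(W)^2$ are the eigenvalues of $\rho$.*

The second takes the place of the fidelity bound in [5].

**Lemma 2 (Threshold constraint).** *Let $A$ be the amplitude matrix of an admissible chain. If $W$ is a block operator with $\|W_{ab}\|_2=A_{ab}$, then*

$$\sum_i\big(s_i(W)-\tau\big)_+^2\le\sum_i\big(s_i(A)-\tau\big)_+^2\qquad\text{for all }\tau\ge0. \tag{2}$$

*Consequently, $\sum_ip(s_i(W))\ge\sum_ip(s_i(A))$ for every polynomial $p$ with $p(0)=p'(0)=0$ and $p'''\le0$ on $[0,1]$.*

The third controls the singular functions that a long-range perturbation creates.

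**Lemma 3 (Regularity across the cut).** *Let $\varphi^*$ be a nearest-neighbour interaction and let $\alpha>2$. There are $\delta_0>0$, $\gamma\in(0,1)$ and $\Gamma<\infty$ such that, whenever $\|\varphi-\varphi^*\|_\alpha\le\delta_0$,*

$$\sup_x\sum_i s_i^\gamma u_i(x)^2\le\Gamma,\qquad \sup_y\sum_i s_i^\gamma v_i(y)^2\le\Gamma. \tag{3}$$

**Optimal quantum models of the spin chains.** We use the construction of [2–4], written in a form suited to infinite range. Let $G(x,y)$ be the continuous positive density of $P$ with respect to $P_-\otimes P_+$. The *quantum $\epsilon$-machine* stores the unit vector

$$|\psi_x\rangle=\sqrt{G(x,\cdot)}\in L^2(P_+).$$

Its Kraus operators are $(K_af)(y)=\sqrt{P(a\mid y)}\,f(ay)$. Here $ay$ is the sequence $y$ preceded by $a$, and $P(a\mid y)$ is the probability of that first letter given the later ones. Stationarity gives $\sum_aK_a^\dagger K_a=I$.

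Let $xa$ denote the past after the output $a$. Computing the joint law of $(x,a,y)$ in two ways gives $P(a\mid y)G(x,ay)=P(a\mid x)G(xa,y)$. Therefore

$$K_a|\psi_x\rangle=\sqrt{P(a\mid x)}\,|\psi_{xa}\rangle ,$$

and the machine is a valid model. The integral operator $\sqrt G$ differs from $M$ only by unitary changes of reference measure. The memory state $\rho_q$ thus has eigenvalues $s_i^2$, as in the matrix product description of [18].

**Central Result.** *Let $\varphi^*$ be an admissible nearest-neighbour interaction and let $\alpha>2$. There are $\delta,\kappa>0$, depending on $\varphi^*$ and $\alpha$, with the following property. For every pair interaction with $\|\varphi-\varphi^*\|_\alpha\le\delta$, the entropy $H(\rho_q)$ is finite, and every quantum model of the chain satisfies*

$$H(\rho)-H(\rho_q)\ \ge\ \kappa\left(\operatorname{Tr}\rho_q^2-\operatorname{Tr}\rho^2\right)\ \ge\ 0. \tag{4}$$

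*In particular, the quantum $\epsilon$-machine is optimal, and*

$$C_q=-\sum_i s_i^2\ln s_i^2. \tag{5}$$

The theorem of [5] is the optimality statement for $d=2$ and $\varphi=\varphi^*$. For any unperturbed admissible chain, optimality follows directly from Lemmas 1 and 2 and the identity

$$-s^2\ln s^2=2\int_0^1\left[s^2-(s-\tau)_+^2\right]\frac{d\tau}{\tau}-3s^2\qquad(0\le s\le1).$$

To treat perturbations, we split $-s^2\ln s^2$ into an even polynomial and a small convex remainder. A competing model changes the polynomial part by a combination of integrals of nonnegative terms over closed cycles. The perturbation multiplies each term by a factor close to one, so Lemma 2 still forces a penalty. Lemma 3 shows that the remainder can recover at most half of this penalty.

Some restriction on the chain is needed. In particular, neither positivity nor the limit of three letters can be dropped from the second family above.

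**Proposition (Limits of optimality).** *The quantum $\epsilon$-machine is not optimal for:*

*(a) the zero-field antiferromagnetic three-state Potts chain at sufficiently low temperature;*

*(b) the ferromagnetic spin-3/2 chain, $\varphi_1(a,b)=\beta Jab$, with $\beta J$ sufficiently large and a suitable on-site term proportional to $a^2$.*

**Qualitative Divergences.** Taking $\varphi^*=0$ shows that (5) holds at high temperature for every pair interaction decaying as $r^{-\alpha}$ with $\alpha>2$. For Ising spins this gives the following comparison with the classical complexity.

**Corollary.** *Consider spins $\pm1$ in zero field, with $\varphi_r(a,b)=\beta J_rab$ and $\sup_r r^\alpha|J_r|<\infty$ for some $\alpha>2$. As $\beta\to0$,*

$$C_q=\frac{\beta^2}{2}\Big(\sum_{r\ge1}rJ_r^2\Big)\ln\frac1\beta+O(\beta^2). \tag{6}$$

*If infinitely many $J_r$ are nonzero, then $C_\mu=\infty$ for every $\beta>0$.*

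For the Dyson–Ising couplings $J_r=Jr^{-\alpha}$, the sum in (6) is $J^2\zeta(2\alpha-1)$. The advantage found in [11] for finite truncations of the interaction thus persists at infinite range when $\alpha>2$. Moreover, no quantum model improves on the leading constant in (6).

**Discussion.** The optimality found in [5] holds on an open set of interactions containing every admissible chain. This set meets every positive temperature, and it contains chains with no finite classical $\epsilon$-machine. The Proposition shows that ferromagnetism alone is not sufficient: nearest-neighbour spin-1 ferromagnets are all covered, whereas spin-3/2 ferromagnets can benefit from signs.

We have not estimated $\delta$ numerically, and we do not show that it stays bounded away from zero at low temperature. The proof also leaves open decay exponents $\alpha\le2$, the Dyson–Ising chain at low temperature, and Potts chains with $d\ge4$ in general fields.

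## TECHNICAL APPENDIX

**Standard inequalities.** For Hilbert–Schmidt operators, the inequalities of von Neumann and Mirsky state that

$$|\operatorname{Tr}N^\dagger W|\le\sum_is_i(N)s_i(W),\qquad \sum_i\big(s_i(N)-s_i(W)\big)^2\le\|N-W\|_2^2 .$$

They follow from the matrix versions [19] by finite-rank approximation. We also use the following case of the Brascamp–Lieb inequality [20]. If a probability density $e^{-V}$ on $\mathbb R^n$ has $\nabla^2V\ge cI$ with $c>0$, then $\operatorname{Var}f\le c^{-1}\mathbb E|\nabla f|^2$.

**Examples of admissible chains.** Families 1 and 4 have rank at most two. For symmetric $\varphi_1$, let $m$ be the positive eigenvector of the transfer matrix $(e^{\varphi_0(a)+\varphi_1(a,b)})$, with eigenvalue $\lambda$ and $\sum_am_a=1$. Then

$$A_{ab}\propto\sqrt{m_a}\,e^{\varphi_1(a,b)/2}\sqrt{m_b}.$$

In family 2 this matrix is positive semidefinite, and we take $c$ to be its smallest eigenvalue. The spin-1 chain qualifies because entrywise exponentiation preserves positive semidefiniteness.

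In family 3, the eigenvalue equation gives $1/m_a=\lambda e^{-\beta h\mathbf 1_{a=1}}-(e^{\beta J}-1)$. Hence $m_1\ge m_2=\dots=m_d$. With $t=e^{\beta J/2}-1\ge0$,

$$A\propto tm_2I+t(m_1-m_2)|1\rangle\langle1|+|\sqrt m\rangle\langle\sqrt m|,$$

which has the required form.

**Proof of Lemma 1 (Block representation).** Let $\rho_a$ be the integral of $\sigma_x$ over the pasts whose last $m$ spins are $a$. Running the instrument for $m$ steps defines a POVM $\{E_b\}$. Set $W_{ab}=\rho_a^{1/2}E_b^{1/2}$. Then $\|W_{ab}\|_2^2=\operatorname{Tr}\rho_aE_b=P(a,b)$. Also $W^\dagger W=V\rho V^\dagger$, where $V\xi=(E_b^{1/2}\xi)_b$ is an isometry. ∎

**Proof of Lemma 2 (Threshold constraint).** Write $r_i=s_i(W)$ and $s_i=s_i(A)$. If $A$ has rank at most two, set $c=0$. In either case $s_1\ge s_2\ge c$, and $s_i=c$ for $3\le i\le d$.

At $\tau=0$, (2) is an equality. Suppose $0<\tau\le c$. We subtract a block-diagonal reference operator, a device also used in [15]. Let $T$ have diagonal blocks $\tau W_{aa}/A_{aa}$ and no others. Then $s_1(T)\le\tau$, so Mirsky's inequality gives

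$$\sum_i(r_i-\tau)_+^2\le\|W-T\|_2^2=\|A-\tau I\|_2^2=\sum_{i=1}^d(s_i-\tau)^2 .$$

This proves (2) for $\tau\le c$.

For block vectors $\xi,\xi'$ we have $|\langle\xi,W\xi'\rangle|\le\sum_{a,b}\|\xi_a\|A_{ab}\|\xi'_b\|$. Thus $r_1\le s_1$. Combined with (2) at $\tau=c$, this shows that the sequence $((r_i-c)_+^2)_i$ is weakly majorized by

$$\big((s_1-c)^2,\ (s_2-c)^2,\ 0,\dots\big).$$

For $\tau>c$, the function $t\mapsto(\sqrt t-(\tau-c))_+^2$ is convex and nondecreasing, and vanishes at zero. Summing it over the two sequences proves (2).

For the last assertion, use $\sum_ir_i^2=\sum_is_i^2=1$ and Taylor's formula

$$p(s)=\tfrac12p''(0)s^2+\tfrac12\int_0^1p'''(\tau)(s-\tau)_+^2\,d\tau .\qquad∎$$

**Estimates on a half-chain.** Fix $\varphi^*$ and $\alpha$. Constants denoted by $C$ depend only on these data and may change from line to line.

Let $e(x)$ be the vector with coordinates $e_{i,a}(x)=\mathbf 1_{x_i=a}$, and let $\tilde e(x)=e(x)-\int e\,d\mu$. Define $\tilde e(y)$ in the same way using $\nu$. For a finite family $\mathcal D$ of finite sets of sites, closed under taking subsets, let $V_{\mathcal D}$ be the span of the functions that depend only on the sites of one member of $\mathcal D$.

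**Lemma 4.** *There are $\delta_0,\chi,D>0$ such that the following hold for $\mu$, and likewise for $\nu$, whenever $\|\varphi-\varphi^*\|_\alpha\le\delta_0$.*

*(i) For every real absolutely summable vector $f$, with Euclidean norm $|f|$,*
$$\int e^{\langle f,\tilde e\rangle}d\mu\le e^{\chi|f|^2/2}.$$

*(ii) For every family $\mathcal D$ as above and every $F\in V_{\mathcal D}$,*
$$\sup_x|F(x)|^2\le\Big(\sum_{S\in\mathcal D}D^{|S|}\Big)\int|F|^2d\mu .$$

*Proof.* It suffices to prove both bounds for free chains of length $n$, uniformly in $n$. They then pass to weak limits. In (i), uniform convergence extends the bound from finitely supported vectors to summable ones.

We use the Hubbard–Stratonovich transformation. Its combination with log-concavity in part (i) follows Bauerschmidt and Bodineau [21]. Write a chosen part of the pair terms as $\frac12\langle e,Q_0e\rangle$, where $Q_0$ is symmetric with absolute row sums at most $b>0$. Since $|e|^2=n$, we may replace $Q_0$ by $Q=Q_0+2bI$. Then $bI\le Q\le3bI$, and the absolute row sums of $Q$ are at most $3b$.

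Given the spins, draw a Gaussian vector $z$ with mean $Qe$ and covariance $Q$. In the conditional law of the spins given $z$, the chosen pair terms cancel and are replaced by the field $\langle z,e\rangle$.

(i) First consider the chain with nearest-neighbour coupling $\varphi_1^*$ and arbitrary site-dependent fields. It is a Markov chain whose transitions from $a$ to $a'$ are proportional to $e^{\varphi_1^*(a,a')}w(a')$, for site-dependent weights $w$. (On the left half-chain the arguments of $\varphi_1^*$ are exchanged.) Each transition probability is at least $p_0w(a')/\sum w$, where $p_0=e^{-2\|\varphi_1^*\|_\infty}$. Hence

$$|\operatorname{Cov}(f_i(x_i),f_j(x_j))|\le2(1-p_0)^{|i-j|}\|f_i\|_\infty\|f_j\|_\infty .$$

The covariance matrix of $e$ is therefore at most $\chi_0I$, with $\chi_0=4/p_0$, whatever the fields.

Now take the chain with interaction $\varphi$ and arbitrary additional fields. Apply the transformation to the pair terms of $\varphi-\varphi^*$. For small $\delta_0$ we may take $b=1/(6\chi_0)$.

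Let $\mathcal F(z)$ be the logarithm of the conditional partition function. The preceding bound gives $0\le\nabla^2\mathcal F\le\chi_0I$. The density of $z$ is proportional to $\exp(\mathcal F(z)-\frac12\langle z,Q^{-1}z\rangle)$, so its negative logarithm has Hessian at least $\chi_0I$. The law of total variance and the Brascamp–Lieb inequality give

$$\operatorname{Var}\langle f,e\rangle\le\chi_0|f|^2+\operatorname{Var}\langle f,\nabla\mathcal F(z)\rangle\le2\chi_0|f|^2 .$$

Since the additional fields were arbitrary, this bounds the second derivative of $t\mapsto\ln\mathbb E\,e^{t\langle f,\tilde e\rangle}$ at every $t$. Integrating twice gives (i) with $\chi=2\chi_0$.

(ii) Apply the transformation to all pair terms. For $\delta_0\le1$ we may take $b=C$. Given $z$, the spins are independent, with laws $\pi_i(a)\propto e^{\varphi_0(a)+z_{i,a}}$.

Under this product measure, $V_{\mathcal D}$ is the orthogonal sum, over $S\in\mathcal D$, of the tensor products of the spaces of mean-zero functions at the sites of $S$. Evaluation at a fixed configuration $x$ therefore has squared norm

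$$R_x(z)=\sum_{S\in\mathcal D}\prod_{i\in S}\Big(\frac1{\pi_i(x_i)}-1\Big).$$

Thus $|F(x)|\le R_x(z)^{1/2}\,\mathbb E[|F|^2\mid z]^{1/2}$. Averaging over $z$ and applying Cauchy–Schwarz gives $|F(x)|^2\le\mathbb ER_x\cdot\mathbb E|F|^2$.

The product $\prod_{i\in S}\pi_i(x_i)^{-1}$ is at most $e^{2|S|\|\varphi_0\|_\infty}$ times a sum of $d^{|S|}$ terms $e^{\langle l,z\rangle}$. In each term, the $\ell^1$ norm of $l$ and $|l|^2$ are both at most $2|S|$. Conditional on the spins, such a term has mean

$$\exp\big(\langle l,Qe\rangle+\tfrac12\langle l,Ql\rangle\big)\le e^{9b|S|}.$$

Hence $\mathbb ER_x\le\sum_SD^{|S|}$ for a uniform constant $D$. ∎

**Proof of Lemma 3 (Regularity across the cut).** We prove the bound for the $u_i$. Reflecting the chain gives the bound for the $v_i$.

*Expanding the kernel.* Define the matrix $\Psi_{(i,a),(j,b)}=(\varphi-\varphi^*)_{i+j-1}(a,b)$. Its entries have absolute sum at most $C\delta_0$, because $\alpha>2$. For $k\ge0$, let $\Psi_k$ retain the rows with $2^k\le i<2^{k+1}$. Summing squares gives

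$$\|\Psi_k\|_2\le C\delta_0\,2^{-(\alpha-1)k}.$$

Put $Y_k(x,y)=\frac12\langle\tilde e(x),\Psi_k\tilde e(y)\rangle$. Centring changes $\langle e(x),\Psi e(y)\rangle$ by a bounded function of $x$ plus a bounded function of $y$. Therefore

$$M(x,y)=F_-(x)\,M'(x,y)\,F_+(y),\qquad M'=e^{\varphi_1^*(x_1,y_1)/2}\exp\sum_kY_k ,$$

where $C^{-1}\le F_\pm\le C$. Expanding the exponential gives a sum over finite words $\mathbf k=(k_1,\dots,k_n)$, including the empty word:

$$M'=\sum_{\mathbf k}M_{\mathbf k},\qquad M_{\mathbf k}=e^{\varphi_1^*(x_1,y_1)/2}\,\frac{Y_{k_1}\cdots Y_{k_n}}{n!}.$$

This series converges absolutely and uniformly.

*The size of each term.* Let $g$ be a standard Gaussian vector. Apply Lemma 4(i) in $x$, write the resulting exponential of a square as a Gaussian average, and apply Lemma 4(i) in $y$. For $\chi|t|\,\|\Psi_k\|_2<1$ this gives

$$\iint e^{2tY_k}d\mu\,d\nu\le\int e^{\chi t^2|\Psi_k\tilde e(y)|^2/2}d\nu\le\mathbb E_g\,e^{\chi^2t^2|\Psi_k^{\mathsf T}g|^2/2}\le\big(1-\chi^2t^2\|\Psi_k\|_2^2\big)^{-1/2}.$$

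The last step uses $\det(I-X)\ge1-\operatorname{Tr}X$ for $0\le X\le I$.

If $\Psi_k\ne0$, take $t=\pm(2\chi\|\Psi_k\|_2)^{-1}$. Then $\exp(|Y_k|/(\chi\|\Psi_k\|_2))$ has mean at most $3$. So the $2n$-th moment of $Y_k$ is at most $3(2n)!\,(\chi\|\Psi_k\|_2)^{2n}$. Hölder's inequality and $(2n)!\le4^n(n!)^2$ now give

$$\|M_{\mathbf k}\|_2\le C\prod_{j=1}^n\big(2\chi\|\Psi_{k_j}\|_2\big).$$

Set $\gamma_0=1/(\alpha-1)<1$. Choose $\eta\in(0,1)$ such that $\gamma_1=(\gamma_0+\eta)/(1-\eta)<1$. Then choose $\theta\in(0,1)$ with

$$\theta^{-\gamma_0}\ge1+D,\qquad\theta^\eta\sum_{k\ge0}2^{-(\alpha-1)\eta k}\le\tfrac12 .$$

Define $w_{\mathbf k}=\prod_j\big(\theta\,2^{-(\alpha-1)k_j}\big)$. Decreasing $\delta_0$, which leaves $\chi$ and $D$ unchanged, we obtain

$$\|M_{\mathbf k}\|_2\le Cw_{\mathbf k},\qquad\sum_{\mathbf k}w_{\mathbf k}^\eta\le2. \tag{7}$$

*Pointwise control.* Let $\mathcal D_{\mathbf k}$ consist of all subsets of the sets $\{1,i_1,\dots,i_n\}$ with $2^{k_j}\le i_j<2^{k_j+1}$. The range of $M_{\mathbf k}$ lies in $V_{\mathcal D_{\mathbf k}}$, and

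$$\sum_{S\in\mathcal D_{\mathbf k}}D^{|S|}\le(1+D)^{n+1}2^{k_1+\dots+k_n}\le Cw_{\mathbf k}^{-\gamma_0}. \tag{8}$$

Fix $\xi\in L^2(\nu)$ and $0<t\le1$. Only finitely many words have $w_{\mathbf k}>t$. By (7) and (8), the union of their families satisfies $\sum_SD^{|S|}\le Ct^{-\gamma_0-\eta}$. Apply Lemma 4(ii) once to the sum of the corresponding functions $M_{\mathbf k}\xi$, and separately to each remaining function. With $L^2$ norms on the right, this yields

$$\begin{aligned}|M'\xi(x)|&\le Ct^{-(\gamma_0+\eta)/2}\Big(\|M'\xi\|+\|\xi\|\sum_{w_{\mathbf k}\le t}w_{\mathbf k}\Big)+C\|\xi\|\sum_{w_{\mathbf k}\le t}w_{\mathbf k}^{1-\gamma_0/2}\\&\le Ct^{-(\gamma_0+\eta)/2}\big(\|M'\xi\|+t^{1-\eta}\|\xi\|\big).\end{aligned}$$

In the second line, (7) bounds the two sums by $2t^{1-\eta}$ and $2t^{1-\gamma_0/2-\eta}$. Putting $\tau=t^{1-\eta}$ and restoring the bounded factors $F_\pm$ gives

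$$|M\xi(x)|\le C\tau^{-\gamma_1/2}\big(\|M\xi\|+\tau\|\xi\|\big)\qquad(0<\tau\le1). \tag{9}$$

Finally, fix $x$ and set

$$\Sigma=\sum_{\tau<s_i\le2\tau}u_i(x)^2,\qquad\xi=\sum_{\tau<s_i\le2\tau}\frac{u_i(x)}{s_i}\,v_i .$$

Then $M\xi(x)=\Sigma$, $\|M\xi\|=\sqrt\Sigma$ and $\tau\|\xi\|\le\sqrt\Sigma$. So (9) gives $\Sigma\le C\tau^{-\gamma_1}$. Multiplying by $(2\tau)^\gamma$ and summing over $\tau=2^{-1},2^{-2},\dots$ proves (3) for any $\gamma\in(\gamma_1,1)$. ∎

**Optimality of the Quantum $\epsilon$-Machine.** We now prove the Central Result. Take $\delta_0,\gamma,\Gamma$ from Lemma 3. Since $U$ is uniformly bounded, we may fix $\Lambda$ such that $3/\Lambda\le M\le\Lambda/3$ whenever $\|\varphi-\varphi^*\|_\alpha\le\delta_0$.

*Step 1: a reference kernel.* Let $A$ be the amplitude matrix of $\varphi^*$. Write $\mu(a)$ and $\nu(b)$ for the laws of the spins next to the cut, and define

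$$M_*(x,y)=\frac{A_{x_1y_1}}{\sqrt{\mu(x_1)\nu(y_1)}}.$$

This kernel has the same singular values as $A$.

If $\|\varphi-\varphi^*\|_\alpha\le\delta$, then $U=\varphi_1^*(x_1,y_1)+O(\delta)$ uniformly. Hence

$$M(x,y)^2=e^{O(\delta)}\,\frac{P(x_1,y_1)}{\mu(x_1)\nu(y_1)}.$$

As $\varphi\to\varphi^*$, the Gibbs conditional probabilities converge uniformly. Every weak limit point of $P$ is therefore the unique Gibbs measure of $\varphi^*$, and so $P(a,b)\to A_{ab}^2$. Given $\eta\in(0,1]$, we can thus choose $\delta\le\delta_0$ so that, throughout the ball of radius $\delta$,

$$e^{-\eta}M_*\le M\le e^{\eta}M_*. \tag{10}$$

Both kernels then take values in $[1/\Lambda,\Lambda]$.

*Step 2: phases and cycles.* Call $\Phi(x,y)$ a *phase field* if it depends on finitely many spins and its values are operators on a separable Hilbert space $\mathcal K$ with $\|\Phi(x,y)\|_2=1$. We fix an arbitrary phase field until Step 6.

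For a bounded kernel $L\ge0$, the pointwise product $L\Phi$ defines an operator from $L^2(\nu;\mathcal K)$ to $L^2(\mu;\mathcal K)$. For integers $k\ge1$ put

$$\Delta_k(L)=\sum_is_i(L)^{2k}-\sum_is_i(L\Phi)^{2k}.$$

Expanding the traces, with $y^{k+1}=y^1$, gives

$$\Delta_k(L)=\int\prod_{j=1}^kL(x^j,y^j)L(x^j,y^{j+1})\Big[1-\operatorname{Re}\operatorname{Tr}\prod_{j=1}^k\Phi(x^j,y^j)^\dagger\Phi(x^j,y^{j+1})\Big]d\mu^{\otimes k}d\nu^{\otimes k}.$$

The bracket is nonnegative by Hölder's inequality. This is the familiar reason why phases cannot increase integer moments. It also shows that $\Delta_k(L)$ is nondecreasing in $L$ and homogeneous of degree $2k$. Hence (10) implies

$$|\Delta_k(M)-\Delta_k(M_*)|\le(e^{2k\eta}-1)\,\Delta_k(M_*). \tag{11}$$

We have $\Delta_1=0$. Writing $\omega=\Delta_2(1)$ for the value at the constant kernel, we also have

$$\Delta_2(M_*)\ge\Lambda^{-4}\omega,\qquad0\le\Delta_2(M)\le\Lambda^4\omega. \tag{12}$$

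*Step 3: splitting the entropy.* Let $g(s)=-s^2\ln s^2$. Then $g(0)=g'(0)=0$, and on $(0,1]$,

$$g''(s)=-6+2\sum_{j\ge1}\frac{(1-s^2)^j}{j}.$$

Define an even polynomial $p(s)=\sum_ka_ks^{2k}$ by requiring $p(0)=p'(0)=0$ and taking $p''$ to be this series truncated at $j=n\ge1$. On $[0,1]$,

$$p'''(s)=-4s\sum_{j=0}^{n-1}(1-s^2)^j\le-4s .$$

The remainder $f=g-p$ is convex on $[0,1]$, and Hölder's inequality gives

$$0\le f'(s)\le\lambda s^\gamma,\qquad\lambda=\|f''\|_{L^{1/(1-\gamma)}[0,1]}. \tag{13}$$

By dominated convergence, $\lambda\to0$ as $n\to\infty$. Fix $n$ so that $\lambda\le1/(36\Gamma\Lambda^5)$. Next fix $\eta$ so small that the polynomial

$$\tilde p(s)=p(s)+\frac{s^4}{12}+\sum_{k\ge2}(e^{2k\eta}-1)|a_k|s^{2k}$$

has $\tilde p'''\le0$ on $[0,1]$. This is possible because $\tilde p'''(s)\le-2s+O(\eta)s$. Finally, fix $\delta$ as in Step 1. None of these choices depends on $\Phi$.

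*Step 4: the polynomial part.* Partition $M_*\Phi$ into blocks according to $(x_1,y_1)$. Its blocks have Hilbert–Schmidt norms $A_{ab}$. Lemma 2 applied to $\tilde p$ gives

$$-\sum_{k\ge2}a_k\Delta_k(M_*)-\sum_{k\ge2}(e^{2k\eta}-1)|a_k|\Delta_k(M_*)\ge\frac{\Delta_2(M_*)}{12}.$$

Write $r_i=s_i(M\Phi)$. By (11) and (12),

$$\sum_i\big[p(r_i)-p(s_i)\big]=-\sum_{k\ge2}a_k\Delta_k(M)\ge\frac{\omega}{12\Lambda^4}. \tag{14}$$

*Step 5: the convex part.* The integral operator with kernel $\Phi$ has Hilbert–Schmidt norm one. Its largest singular value $\varrho$ therefore satisfies $\varrho^2\ge\sum_is_i(\Phi)^4=1-\omega$.

Let $\xi\in L^2(\mu;\mathcal K)$ and $\xi'\in L^2(\nu;\mathcal K)$ be corresponding unit singular vectors. The equation $\varrho\,\xi(x)=\int\Phi(x,y)\xi'(y)\,d\nu$ shows that $\|\varrho\,\xi(x)\|\le1$ pointwise. Likewise $\|\varrho\,\xi'(y)\|\le1$. The scalar function

$$z(x,y)=\big\langle\varrho\,\xi(x),\ \Phi(x,y)\,\varrho\,\xi'(y)\big\rangle$$

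thus satisfies $|z|\le1$, and

$$\iint(1-\operatorname{Re}z)\,d\mu\,d\nu=1-\varrho^3\le\tfrac32(1-\varrho^2)\le\tfrac32\omega .$$

Multiplying a scalar function by $\varrho\xi$, or by $\varrho\xi'$, is a contraction. The scalar kernel $Mz$ is the compression of $M\Phi$ by these two contractions. Hence $s_i(Mz)\le r_i$.

Set $N(x,y)=\sum_if'(s_i)u_i(x)v_i(y)$. Since $f'$ is nonnegative and nondecreasing, the ordered singular values of $N$ are the $f'(s_i)$. By (3), (13) and Cauchy–Schwarz, $|N|\le\lambda\Gamma$ pointwise. Integrating (3) gives $\sum_is_i^\gamma\le\Gamma$. In particular, $(f'(s_i))_i\in\ell^2$ and $H(\rho_q)<\infty$.

Von Neumann's inequality now gives

$$\sum_if'(s_i)r_i\ge\iint NM\operatorname{Re}z\,d\mu\,d\nu\ge\sum_if'(s_i)s_i-\tfrac32\lambda\Gamma\Lambda\,\omega .$$

By the choice of $\lambda$, the subtracted term is at most $\omega/(24\Lambda^4)$. Adding (14) and using (12), we obtain, with $\kappa=1/(24\Lambda^8)$,

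$$\sum_i\Big[p(r_i)-p(s_i)+f'(s_i)(r_i-s_i)\Big]\ge\kappa\sum_i\big(s_i^4-r_i^4\big)\ge0. \tag{15}$$

*Step 6: arbitrary models.* Given a quantum model and $m\ge1$, take $W$ from Lemma 1. On the cell where the last $m$ spins are $a$ and the next $m$ spins are $b$, define

$$\Phi_m=\frac{W_{ab}}{\sqrt{P(a,b)}},\qquad M_m=\sqrt{\frac{P(a,b)}{\mu(a)\nu(b)}}.$$

Then $\Phi_m$ is a phase field. The operator $M_m\Phi_m$ has the same singular values as $W$, namely the square roots of the eigenvalues of $\rho$.

The function $M_m^2$ is the cell average of the continuous function $M^2$, so $M_m\to M$ uniformly. By Mirsky's inequality, the singular values of $M\Phi_m$ converge in $\ell^2$ to the square roots of the eigenvalues of $\rho$.

Both sums in (15) are continuous in $r\in\ell^2$. Hence (15) also holds when the $r_i^2$ are the eigenvalues of $\rho$. Convexity gives $f(r_i)-f(s_i)\ge f'(s_i)(r_i-s_i)$, so the left side of (15) is at most $H(\rho)-H(\rho_q)$. This proves (4), including when $H(\rho)=\infty$. ∎

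**Proof of the Proposition.** Let $W$ be a real matrix with $|W_{ab}|=A_{ab}$. Use its normalized rows as memory states, measure in the standard basis, and prepare the row labelled by the outcome. This is a valid model with $\rho=W^{\mathsf T}W$.

(a) The matrix $A$ is proportional to the circulant with first row $(t,1,1)$, where $t=e^{\beta J/2}\to0$ at low temperature. Its squared singular values tend to $(\frac23,\frac16,\frac16)$, whose entropy exceeds $0.86$. The circulant with first row $(t,1,-1)$ gives the limit $(\frac12,\frac12,0)$, whose entropy is $\ln2<0.70$.

(b) Take $A_{ab}\propto t^{(a-b)^2}$ for $a,b\in\{\pm\frac12,\pm\frac32\}$, with $t=e^{-\beta J/4}$. The stationary Markov chain with pair law $A_{ab}^2$ has coupling $\beta Jab$ and an even on-site term. On these four letters, an even function is a constant plus a multiple of $a^2$.

Let $I+X(z)$ be the matrix $(t^{(a-b)^2})$ with its $(1,4)$ and $(4,1)$ entries replaced by $z$, where $|z|\le t^9$. Then $\|X\|=O(t)$, $(X^2)_{14}=2t^5$ and $(X^3)_{14}=t^3+O(t^4)$. For

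$$F(u)=(1+u)^2\ln(1+u)^2=2u+3u^2+\tfrac23u^3-\tfrac16u^4+O(u^5)$$

we therefore have

$$\frac{d}{dz}\operatorname{Tr}F(X(z))=2F'(X(z))_{14}=-\tfrac43t^3+O(t^4)<0$$

for small $t$. The choices $z=\pm t^9$ have the same normalization $\mathcal N=\|I+X\|_2^2$, and their entropies are $\ln\mathcal N-\operatorname{Tr}F(X)/\mathcal N$. The negative sign thus gives strictly smaller entropy. ∎

**Proof of the Corollary.** Formula (5) holds for small $\beta$. By spin-flip symmetry, $U=\beta\sum_{i,j}J_{i+j-1}x_iy_j$ has mean zero in each variable separately. Hence $Z=1+O(\beta^2)$ and $M=1+U/2+O(\beta^2)$ uniformly. The singular values of the kernel $1+U/2$ are $1$ together with those of $U/2$.

Conditioning one spin on all the others shows that the correlation of two distinct spins in a half-chain is at most $2\beta\sum_r|J_r|$ in modulus. Since $\sum_{i,j}|J_{i+j-1}|<\infty$, it follows that $\|U\|_2^2=\beta^2\sum_rrJ_r^2+O(\beta^3)$. Mirsky's inequality then gives

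$$\sum_{i\ge2}s_i^2=\frac{\beta^2}4\sum_rrJ_r^2+O(\beta^3).$$

The kernel $e^{U/2}-1$ expands into rank-one kernels of unit norm, with coefficients of absolute sum at most $\exp(\frac\beta2\sum_rr|J_r|)-1$. So $M$ differs from a rank-one kernel by $O(\beta)$ in trace norm, and $\sum_{i\ge2}s_i=O(\beta)$. Since $t\ln t$ is bounded on bounded intervals,

$$\sum_{i\ge2}s_i^2\,\big|\ln(s_i^2/\beta^2)\big|=O(\beta^2).$$

The term $i=1$ in (5) is also $O(\beta^2)$. Thus $C_q=\ln(\beta^{-2})\sum_{i\ge2}s_i^2+O(\beta^2)$, which is (6).

For the classical statement, two pasts $x,x'$ are causally equivalent only if $U(x,\cdot)-U(x',\cdot)$ is constant. Flipping $y_1$ shows that they must have the same value of $\sum_iJ_ix_i$.

Choose sites $i_1<i_2<\cdots$ with $0<|J_{i_{k+1}}|\le|J_{i_k}|/3$. Once the other past spins are fixed, the value of this sum determines every $x_{i_k}$. Each spin value has conditional probability at most some constant $p_1<1$, given all other spins. Prescribing the first $n$ of the $x_{i_k}$ therefore has conditional probability at most $p_1^n$. Every causal state has probability zero, and $C_\mu=\infty$. ∎
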